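# The Value of Latency in Sequential Transmission of Finite Markov Sources over Burst Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatially i.i.d., temporally Markov source is streamed losslessly over a channel that erases a burst of at most $B$ packets. The receiver may freeze during the burst and for $W$ further slots. We ask how much rate is saved when playback runs $K$ slots behind the encoder, with the number of frozen frames unchanged. Fix $B\ge1$ and an irreducible aperiodic chain on a finite alphabet. For large $W$, and $K$ between twice the uniform mixing time and $W$, we show that the minimum rate exceeds the entropy rate by $\Theta(I(s_0;s_{W+1})/K)$. The code rests on a representation of the subsampled chain as a noisy output of a linear filter with i.i.d. input.

For binary symmetric sources we show that a latency of the order of the mixing time is also necessary for this decay in $W$. As the excess rate tends to zero, that constant latency shortens the required recovery window by a factor of at least $2-o(1)$.

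## I. Introduction

Most streaming systems display a frame a few slots after it is captured. For lossless coding of a Markov source over a perfect link this latency is worthless, since zero-delay predictive coding already attains the entropy rate. This paper shows that it is valuable when the link loses packets.

Etezadi, Khisti and Trott [1] introduced the *rate-recovery function* $R(B,W)$. It is the least rate at which a zero-delay receiver can resume lossless playback $W$ slots after a burst of $B$ erasures. They proved

$$\frac{I(s_B;s_{B+W+1}|s_0)}{W+1}\le R(B,W)-H(s_1|s_0)\le\frac{I(s_B;s_{B+1}|s_0)}{W+1}.\tag{1}$$

We keep their source, channel and outage window, and ask how much recovery time a given latency can buy. For finite irreducible aperiodic chains, fixed $B$ and large $W$, we determine the excess rate up to constant factors for all latencies between twice the uniform mixing time and $W$.

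The answer has two parts. A constant latency makes the excess rate decay like $\lambda^{2W+o(W)}$, where $\lambda$ is the second largest eigenvalue modulus of the chain. Further latency, up to $W$, only divides the excess by $K$. For a binary symmetric source, no zero-latency code does better than $\lambda^{W+o(W)}$.

The intuition for the squaring is as follows. A zero-latency decoder predicts from the last frame, which is discrete. An old erasure therefore leaves a small fraction of the coordinates entirely wrong, and the repair cost is linear in that fraction. With latency, the decoder can instead track a probability vector for a frame it has not yet displayed, and we arrange for this vector to evolve linearly. An old erasure then leaves every coordinate slightly wrong, and the cost is quadratic in the error.

Section II reviews earlier work, Section III gives the model and Section IV states the results. Sections V and VI prove the lower and upper bounds. Section VII treats binary symmetric sources, and Section VIII concludes.

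**Notations:** Logarithms are natural. Bold letters are vectors of length $n$, and $x^{i-1}$ denotes the first $i-1$ coordinates of $\mathbf x$. We write $[f]_i^j=(f_i,\dots,f_j)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the chain and on $B$.

## II. Related Works

The bounds (1) agree at $W=0$. The upper bound is tight for reversible sources when the encoder is memoryless [1], and the lower bound is tight for linear semi-deterministic sources [2].

Reference [2] also solves a delayed-decoding problem with $W=0$. There the frames captured just before the burst must still be reconstructed, and binning is optimal. The conclusion of [1] proposes lookahead and delay as extensions and cites [3] for work in that direction. We know [3] only from that description. Lookahead and delay in lossy coding, without a recovery constraint, are studied in [4], [5].

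The closest coding scheme is the truncated prediction of Etezadi, Khisti and Chen [6] for Gauss–Markov sources. We also truncate a linear predictor, but for a finite chain the linear structure must first be created. We create it by splitting the decoder's posterior, in the sense of Aumann and Maschler [7]. Our refined code uses an auxiliary variable of Wyner's type [8], and spreads parities over the available delay as streaming erasure codes do [9].

In the converse, conditioning on weak noisy observations is related to Montanari's decoupling method [10]. The recursion in Section VII has the form of Shearer's recursion for the local lemma [11].

## III. Problem Statement

Let $P$ be an irreducible aperiodic transition matrix on a finite set $\mathcal S$, with stationary law $\pi$ and entropy rate $h=H(s_1|s_0)$. The frames $\mathbf s_t=(s_{t,1},\dots,s_{t,n})$, $t\ge-1$, consist of $n$ independent stationary copies of the chain.

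Fix a latency $K\ge0$. We number each frame by the slot in which it is displayed. In slot $t\ge0$ the encoder sends

$$f_t=\mathcal F_t(\mathbf s_{-1},\dots,\mathbf s_{t+K})\in[1,e^{nR}].$$

The terminals start synchronized. That is, the decoder is given $f_{-1}=(\mathbf s_{-1},\dots,\mathbf s_{K-1})$, the frames seen by the encoder before slot $0$.

The channel erases $[f]_j^{j+B'-1}$, where $j\ge0$ and $B'\le B$ are unknown to the encoder, or it erases nothing. In every slot $t\notin[j,j+B'+W-1]$, the decoder must output $\mathbf s_t$ from the packets received so far. Throughout, $B\ge1$.

### A. Rate-Recovery Function

A rate is feasible if, for every finite horizon, there are codes whose error probability tends to zero as $n\to\infty$ under every admissible erasure pattern. Let $R(B,W,K)$ be the infimum of the feasible rates, and let

$$\Delta(B,W,K)=R(B,W,K)-h.$$

The case $K=0$ is the function in (1).

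**Remark 1.** If frames are numbered by capture time, the encoder is causal and each frame is displayed $K$ slots late. The initial synchronization then covers only frames captured before transmission begins. Our codes use this synchronization. For every $K$, a burst freezes at most $B+W$ frames.

### B. Source Parameters

Let $\Pi$ be the matrix whose rows all equal $\pi$, and let $\lambda<1$ be the spectral radius of $P-\Pi$. The *uniform mixing time* $L$ is the least positive integer such that

$$a:=\max_{x,y}\left|\frac{P^L(x,y)}{\pi(y)}-1\right|<\frac13.\tag{2}$$

For a row vector $v$, put $\|v\|_\pi^2=\sum_yv(y)^2/\pi(y)$. Define

$$I_t=I(s_0;s_t),\qquad \chi_t=\sum_x\pi(x)\,\|P^t(x,\cdot)-\pi\|_\pi^2.$$

Pinsker's inequality and the bound $D\le\chi^2$ give $c\chi_t\le I_t\le\chi_t$. If $\lambda>0$, the Jordan form of $P-\Pi$ gives

$$I_t\asymp\chi_t\asymp t^{2(q-1)}\lambda^{2t},\tag{3}$$

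where $q$ is the size of the largest Jordan block with an eigenvalue of modulus $\lambda$.

## IV. Main Results

### A. General Finite Sources

**Theorem 1 (Rate-Recovery Function with Latency).** Let $P$ be finite, irreducible and aperiodic, and fix $B\ge1$. There are $c,C,W_0>0$, depending only on $P$ and $B$, such that

$$c\,\frac{I(s_0;s_{W+1})}{K}\le\Delta(B,W,K)\le C\,\frac{I(s_0;s_{W+1})}{K}$$

whenever $W\ge W_0$ and $2L-1\le K\le W$. The lower bound holds for all $1\le K\le W$.

Two bounds with explicit constants accompany the theorem.

**Proposition 1 (Lower Bound, Any Latency).** For all $K,W\ge0$, with $k^*=\max\{K,W+1\}$,

$$\Delta(B,W,K)\ge\frac{I_{W+1}}{(k^*+L)(k^*-W-1+2L)}.$$

**Proposition 2 (Upper Bound, Arbitrary Erasures).** If $K\ge2L-1$ and $W\ge(m+2)L-2$ for an integer $m\ge1$, then

$$\Delta(B,W,K)\le\frac{2\chi_{mL}}{(1-3a)L}.$$

The code recovers $\mathbf s_t$ whenever no packet in $[t-W,t]$ is erased, regardless of earlier losses.

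Together with (3), these give the exponent for a wider range of latencies.

**Corollary 1.** If $K=K(W)\ge2L-1$ and $\log K=o(W)$, then $\Delta(B,W,K)^{1/W}\to\lambda^2$.

If $\lambda=0$, then $\chi_t=0$ for large $t$, and Theorem 1 and Corollary 1 follow from the two propositions. We assume $\lambda>0$ in the rest of the proof of Theorem 1.

### B. Binary Symmetric Sources

Let the chain flip a bit with probability $p\in(0,\frac12)$, so that $\lambda=1-2p$.

**Theorem 2 (Short Latency).** Suppose that $\gamma\in(0,1)$ satisfies $\gamma^K(1-\gamma)>2p$. Then there is $c=c(p,K,\gamma)>0$ such that, for all $B\ge1$ and $W\ge0$,

$$\Delta(B,W,K)\ge\frac{c\,\gamma^W}{W+1}.$$

**Corollary 2 (Critical Latency).** For this source and fixed $B$, let $K^*$ be the least $K$ such that $\Delta(B,W,K)=\lambda^{2W+o(W)}$. Then

$$\frac{\log(1+\lambda)}{2\log(1/\lambda)}\le K^*\le2\left\lfloor\frac{\log3}{\log(1/\lambda)}\right\rfloor+1.$$

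In particular, $K^*=1$ for $\frac13<p<\frac12$, and $K^*=\Theta(1/p)$ as $p\to0$.

For $K=0$, Theorem 2 applies to every $\gamma<\lambda$. An excess rate $\epsilon\to0$ therefore requires

$$W\ge(1-o(1))\frac{\log(1/\epsilon)}{\log(1/\lambda)}$$

at zero latency. With the constant latency $K^*$, half of this window suffices asymptotically.

## V. Lower Bounds on the Rate-Recovery Function

### A. Reduction to Steady State

Let $F_t$ denote all packets up to time $t$. Below, "decodable" means with error probability $o(1)$. All $o(\cdot)$ terms refer to $n\to\infty$ with the other parameters fixed.

**Lemma 1.** Let $\epsilon>\Delta(B,W,K)$ and $M\ge1$. For arbitrarily large $n$, there are a two-sided source of width $n$ and finite-valued variables $F_t=(F_{t-1},f_t)$ with the following properties for $|j|,|k|,|t|\le M$.

1. $F_t$ is a function of $\mathbf s_{\le t+K}$, and $\mathbf s_t$ is decodable from $F_t$.
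2. If $k\ge j+W+1$, then $\mathbf s_k$ is decodable from $(F_{j-1},[f]_{j+1}^k)$.
3. $I(f_t;F_{t-1})\le n\epsilon$.
4. $I(\mathbf s_k;F_{-1})\le I(\mathbf s_{k+1};F_0)+n\epsilon$.

The proof is in the Appendix. We always take $M$ large enough to cover the indices in use. By Property 3 and the chain rule,

$$I(F_t;[f]_{t+1}^k)\le n(k-t)\epsilon.\tag{4}$$

### B. Proof of Proposition 1

Put $\alpha_k=I(\mathbf s_k;F_0)/n$. Property 1 and Fano's inequality give $\alpha_{W+1}\ge I_{W+1}-o(1)$. For $k\ge W+1$, Property 2 and (4) give

$$I(\mathbf s_k;f_0|F_{-1})\le I([f]_1^k;f_0|F_{-1})+o(n)\le nk\epsilon+o(n).$$

With Property 4, this yields

$$\alpha_k-\alpha_{k+1}\le(k+1)\epsilon+o(1).\tag{5}$$

Let $\mathbf x=\mathbf s_{k^*}$ and $\mathbf y=\mathbf s_{k^*+L}$. Since $k^*\ge K$, we have $F_0\to\mathbf x\to\mathbf y$. Since $P^L\ge(1-a)\Pi$, the channel $P^L$ is a degraded version of an erasure channel with erasure probability $1-a$. The standard tensorization argument gives

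$$I(F_0;\mathbf y)\le\sum_iI(F_0,x^{i-1};y_i)\le a\sum_iI(F_0,x^{i-1};x_i)=aI(F_0;\mathbf x).$$

Thus $\alpha_{k^*}\le2(\alpha_{k^*}-\alpha_{k^*+L})$. Summing (5) over $[W+1,k^*)$ and over $[k^*,k^*+L)$, we obtain

$$I_{W+1}\le(k^*-W-1+2L)(k^*+L)\,\epsilon.$$

Let $\epsilon\downarrow\Delta$. ∎

### C. Lower Bound in Theorem 1

Proposition 1 lets all $W+1$ packets of the recovery window share the cost of repair. We now show that in effect only the last $O(K)$ can do so.

Let $\mathcal V$ be the image under $P^{|\mathcal S|}$ of the real functions with $\pi$-mean zero. The operator $P$ is invertible on $\mathcal V$, and nilpotent on a complement of $\mathcal V$ among the mean-zero functions. Write $\|\cdot\|_2$ for the $L^2(\pi)$ norm. There are $C_0\ge1$ and $\beta,\rho\in(0,1)$ such that

$$\beta^t\|g\|_\infty\le\|P^tg\|_2\le\|P^tg\|_\infty\le C_0\rho^t\|g\|_\infty\qquad(g\in\mathcal V,\ t\ge1).$$

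For $W\ge|\mathcal S|$, equivalence of norms provides $\psi\in\mathcal V$ with $\|\psi\|_\infty=1$ and $\|P^{W+1}\psi\|_2^2\ge cI_{W+1}$.

Choose a positive integer $J\le CK$ with $C_0\rho^J\le\beta^K/16$. If $K\le W<K+2J$, Proposition 1 already gives the claim. Assume therefore that $W\ge K+2J$.

For random vectors, write $\langle X,Y\rangle=\frac1n\sum_i\mathbb E[X_iY_i]$ and $\|X\|^2=\langle X,X\rangle$. Define

$$g=P^{W+1-K}\psi,\qquad G=\|g\|_\infty,\qquad \xi_i=\mathbb E[g(s_{K,i})|F_0],\qquad\sigma=\|\xi\|.$$

Since $\mathbf s_0$ is decodable from $F_0$, we have $\langle\xi,(P^Kg)(\mathbf s_0)\rangle=\|P^Kg\|_2^2+o(1)$. By Cauchy–Schwarz, $\sigma\ge\frac12\|P^Kg\|_2$ for large $n$. Consequently

$$\sigma^2\ge cI_{W+1},\qquad C_0\rho^JG\le\sigma/8.\tag{6}$$

Let $\tau=1/(8G)$. Given the source, draw independent signs $z_i\in\{\pm1\}$ with means $\tau\xi_i$.

For $|X|\le1$ and $\sigma$-fields $\mathcal A\subseteq\mathcal A'$, Pinsker's inequality gives

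$$\mathbb E\big(\mathbb E[X|\mathcal A']-\mathbb E[X|\mathcal A]\big)^2\le2I(X;\mathcal A'|\mathcal A).\tag{7}$$

In the other direction, the divergence between two signs with means in $[-\frac12,\frac12]$ is at most the squared difference of the means. For a function $Q$ of $F_0$, put

$$V(Q)=\frac1n\sum_i\mathbb E\big(\xi_i-\mathbb E[\xi_i|Q,z^{i-1}]\big)^2.$$

The two inequalities and the chain rule give

$$\tfrac12\tau^2V(Q)\le\tfrac1nI(\mathbf z;F_0|Q)\le\tau^2V(Q).\tag{8}$$

**1) The prediction $\xi$ depends on the last $J$ packets.** By (8), $I(\mathbf s_{\le K};\mathbf z)=I(F_0;\mathbf z)\le n\tau^2\sigma^2$. The coordinates of $\mathbf s_K$ are independent given $\mathbf s_{\le K-J}$, so

$$\sum_iI(s_{K,i};\mathbf z|\mathbf s_{\le K-J})\le n\tau^2\sigma^2.$$

Now (7) and (6) give

$$\big\|\mathbb E[g(\mathbf s_K)|\mathbf s_{\le K-J},\mathbf z]\big\|\le C_0\rho^JG+\sqrt2\,G\tau\sigma\le\sigma/2.$$

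We have $\mathbb E[\xi_i|F_{-J},z^{i-1}]=\mathbb E[g(s_{K,i})|F_{-J},z^{i-1}]$, and this conditioning is coarser than the one just used. Hence

$$V(F_{-J})\ge\tfrac34\sigma^2.\tag{9}$$

**2) Reduction to single erasures.** For $-J<j\le0$, let $Q_j=(F_{j-1},[f]_{j+1}^0)$. By (4),

$$I(\mathbf z;f_j|F_{j-1})\le I(\mathbf z;f_j|Q_j)+I([f]_{j+1}^0;f_j|F_{j-1})\le I(\mathbf z;F_0|Q_j)+nJ\epsilon.$$

Sum over $j$ and apply (8) and (9):

$$\tfrac38\sigma^2\le\sum_jV(Q_j)+64G^2J^2\epsilon\le\sum_jV(Q_j)+C\epsilon.\tag{10}$$

The last step uses $G\le C_0\rho^{W+1-K}\le C_0\rho^{2J}$.

**3) Recovery limits the influence of each packet.** Fix $j$, and set

$$k=j+W+1,\qquad t=k-K-J\ge0,\qquad X_i=(P^{|j|}\psi)(s_{k,i}),\qquad b=\|P^{|j|}\psi\|_\infty.$$

Then $\mathbb E[X_i|F_0,\mathbf z]=\xi_i$. The vector $\mathbf z$ is independent of the source given $F_t$. Property 2, Fano's inequality and (4) therefore give, for large $n$,

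$$I(\mathbf s_k;F_0,\mathbf z\,|\,Q_j,[f]_1^t)\le I([f]_{t+1}^k;F_t)+o(n)\le CnK\epsilon.\tag{11}$$

For coordinate $i$, use the filtration

$$\mathcal A_u=(Q_j,[f]_1^u,z^{i-1})\quad(0\le u\le t),\qquad\mathcal A_{t+1}=(\mathcal A_t,s_k^{i-1}).$$

Let $\zeta_i=\xi_i-\mathbb E[\xi_i|\mathcal A_0]$. Let $\bar\zeta_u$ and $\bar X_u$ be the vectors with coordinates $\mathbb E[\zeta_i|\mathcal A_u]$ and $\mathbb E[X_i|\mathcal A_u]$. Since $\bar\zeta_0=0$,

$$V(Q_j)=\langle\zeta,X\rangle=\langle\zeta,X-\bar X_{t+1}\rangle+\sum_{u=1}^{t+1}\langle\bar\zeta_u-\bar\zeta_{u-1},\bar X_u\rangle.\tag{12}$$

In the first term on the right, $X_i$ may be replaced by $\mathbb E[X_i|\mathcal A_{t+1},F_0]$. By the chain rule, $\sum_iI(s_{k,i};F_0|\mathcal A_{t+1})$ is at most the left side of (11). Since $\|\zeta\|\le\sigma$, (7) bounds this term by $Cb\sigma\sqrt{K\epsilon}$.

For the sum, note that $\tau\,\mathbb E[\xi_i|\mathcal A_u]=\mathbb E[z_i|\mathcal A_u]$. Apply (7) to $z_i$ and use the chain rule over $i$. Property 3 and (11) then give

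$$\tau^2\|\bar\zeta_u-\bar\zeta_{u-1}\|^2\le\tfrac2nI(\mathbf z;f_u|Q_j,[f]_1^{u-1})\le2\epsilon\qquad(u\le t),$$

$$\tau^2\|\bar\zeta_{t+1}-\bar\zeta_t\|^2\le\tfrac2nI(\mathbf z;\mathbf s_k|Q_j,[f]_1^t)\le CK\epsilon.$$

Put $u'=\min\{u,t\}$. The field $\mathcal A_u$ is determined by $\mathbf s_{\le u'+K}$, the trajectories of the coordinates other than $i$, and the randomness used to draw $\mathbf z$. Given all of these, coordinate $i$ evolves according to $P$ after time $u'+K$. Hence

$$\|\bar X_u\|\le C_0b\rho^{k-K-u'}=C_0b\rho^{J+t-u'}.$$

By (6), $C_0\rho^J/\tau\le\sigma$. Summing a geometric series bounds the sum in (12) by $Cb\sigma\sqrt{K\epsilon}$. Since $b\le C_0\rho^{|j|}$, we conclude that

$$V(Q_j)\le C\rho^{|j|}\sigma\sqrt{K\epsilon}.$$

**4) Conclusion.** Substituting in (10) gives $\sigma^2\le C\sigma\sqrt{K\epsilon}+C\epsilon$, so $\sigma^2\le CK\epsilon$. By (6), $\epsilon\ge cI_{W+1}/K$. Let $\epsilon\downarrow\Delta$. ∎

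## VI. Upper Bounds on the Rate-Recovery Function

### A. Linear Representation of the Source

Put $A=P^L$, $\theta=(1+a)/2$ and $\eta=(1-3a)/2$. Then $1-a-\theta=\theta-2a=\eta>0$. If a row vector $v$ sums to zero, (2) gives $|(vA)(y)|\le a\pi(y)\|v\|_1$, and hence

$$\|vA\|_\pi\le a\|v\|_\pi.\tag{13}$$

Let the *hints* $u_k$, $k\ge k_0$, be i.i.d. with law $\pi$. With $\mathbf 1_u$ the point mass at $u$, define

$$\mu_k=\pi+\theta\sum_{j=k_0}^{k-1}(\mathbf 1_{u_j}-\pi)A^{k-1-j}.\tag{14}$$

Equivalently, $\mu_{k_0}=\pi$ and $\mu_{k+1}=\mu_kA+\theta(\mathbf 1_{u_k}-\pi)$. For a vector $\mu$ summing to one, define

$$T_\mu(u|y)=\pi(u)+\frac{A(y,u)-(\mu A)(u)}{\theta},\qquad\nu(y|\mu,u)=\frac{\mu(y)T_\mu(u|y)}{\pi(u)}.$$

**Lemma 2.** Each $\mu_k$ is a probability vector with $\mu_k\ge\eta\pi$. For every probability vector $\mu$, both $T_\mu(\cdot|y)$ and $\nu(\cdot|\mu,u)$ are probability vectors, and $T_\mu(\cdot|y)\ge(\eta/\theta)\pi$.

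Given all the hints, draw the variables $y_k$ independently from $\nu(\cdot|\mu_k,u_k)$. Then $y_{k_0}\sim\pi$ and

$$\Pr(y_{k+1}=\cdot\,|\,u_{<k},y_{\le k})=A(y_k,\cdot).\tag{15}$$

*Proof.* For a probability vector $\mu$, (2) gives $|\mu A-\pi|\le a\pi$ entrywise. This yields the bound on $T_\mu$ and, by induction, the bound on $\mu_k$. The normalizations follow from $\sum_uT_\mu(u|y)=1$ and $\sum_y\mu(y)T_\mu(u|y)=\pi(u)$.

The hint $u_k$ is independent of $(u_{<k},y_{<k})$, so

$$\Pr(y_k=y,u_k=u\,|\,u_{<k},y_{<k})=\mu_k(y)T_{\mu_k}(u|y).\tag{16}$$

Thus $y_{k+1}$ has law $\mu_{k+1}$ given $(u_{\le k},y_{\le k})$, and $u_k$ has law $T_{\mu_k}(\cdot|y_k)$ given $(u_{<k},y_{\le k})$. The left side of (15) is therefore

$$\mu_kA+\theta\big(T_{\mu_k}(\cdot|y_k)-\pi\big)=A(y_k,\cdot).\qquad∎$$

So $(y_k)$ has the law of the source sampled every $L$ frames, and its prediction $\mu_k$ is a linear filter of independent hints.

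### B. Coding Scheme: Proof of Proposition 2

We use three standard facts about typical sequences [12, Chs. 2–3].

- A typical input and the output of a memoryless channel are jointly typical with high probability.
- An independent i.i.d. codebook of rate above $I(U;X)$ contains, with high probability, a word jointly typical with a given typical $\mathbf x$.
- Each word of such a codebook is jointly typical with $\mathbf x$ with probability at most $e^{-n(I(U;X)-\delta)}$, where $\delta\to0$ with the typicality parameter.

Over a finite horizon these facts are used finitely often, so we suppress the arbitrarily small rate slacks.

Block $k$ consists of frames $(k-1)L+1,\dots,kL$, and its *anchor* is $\mathbf y_k=\mathbf s_{kL}$. Message $k$ is sent in the first slot of block $k$. It has three parts.

1. **Hint.** The index of a word $\mathbf u_k$ that is jointly typical with $(\mathbf u_{<k},\mathbf y_{\le k+1})$, taken from a fresh codebook drawn i.i.d. from $\pi$. The index alone identifies $\mathbf u_k$.
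2. **Anchor.** The index of $\mathbf y_k$ among the sequences jointly typical with $[\mathbf u]_{k-m}^k$.
3. **Intermediate frames.** Their index among the sequences jointly typical with $(\mathbf y_{k-1},\mathbf y_k)$.

The encoder needs $\mathbf y_{k+1}$, which it has when $K\ge2L-1$. By (15), each new anchor extends joint typicality, so the hints can be chosen successively.

**Start-up.** Take $k_0$ very negative. Both terminals simulate the frames before time $-1$ by running the reversed chain with shared randomness. All messages scheduled before slot $0$ are then computable from $f_{-1}$. The shared randomness and the codebooks are fixed at the end, by averaging over the finitely many error events. By (13) and (14), the single-letter entropies below converge as $k-k_0\to\infty$. We may therefore use their limits.

**Decoding.** An anchor $\mathbf y_k$ needs messages $k-m,\dots,k$. An intermediate frame of block $k$ also needs message $k-m-1$. If $W\ge(m+2)L-2$, every message needed for $\mathbf s_t$ is scheduled in $[t-W,t]$.

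**Rate.** Given $u_{<k}$, the variables $y_{<k}$ are independent of $(u_k,y_k,y_{k+1})$. By (15) and (16), the hint rate is

$$I(u_k;y_k,y_{k+1}|u_{<k})=H(y_k|u_{<k})+H(y_{k+1}|y_k)-H(y_k|u_{\le k})-H(y_{k+1}|u_{\le k}).$$

The first and last terms cancel in the limit. The intermediate frames cost $Lh-H(y_{k+1}|y_k)$. Hence, if the anchor costs $H(y_k|u_{\le k})+x$, the whole message costs $Lh+x$.

Split the coordinates into $L$ equal groups, with block boundaries shifted by $0,\dots,L-1$. Each packet then carries one message of one group, and

$$\Delta\le x/L.\tag{17}$$

To bound $x$, write $\mu_k=\hat\mu_k+e_k$, where $e_k$ collects the terms $j<k-m$ of (14). Lemma 2, started at $k-m$, shows that $\hat\mu_k$ is a probability vector with $\hat\mu_k\ge\eta\pi$. The terms of $e_k$ are independent and centered, so (13) gives

$$\mathbb E\|e_k\|_\pi^2\le\theta^2\sum_{i\ge m}\chi_{iL}\le\frac{\theta^2\chi_{mL}}{1-a^2}.$$

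Now

$$x=I(y_k;u_{<k-m}|[u]_{k-m}^k)\le\mathbb E\,D\big(\nu(\cdot|\mu_k,u_k)\,\|\,\nu(\cdot|\hat\mu_k,u_k)\big).$$

Averaged over $u_k$, this divergence equals the divergence between the joint laws $\mu_k(y)T_{\mu_k}(u|y)$ and $\hat\mu_k(y)T_{\hat\mu_k}(u|y)$, because both have $u$-marginal $\pi$. Apply the chain rule with $y$ first, and then $D\le\chi^2$:

$$x\le\frac{\mathbb E\|e_k\|_\pi^2}{\eta}+\frac{\mathbb E\|e_kA\|_\pi^2}{\eta\theta}\le\frac{\theta^2+\theta a^2}{\eta(1-a^2)}\chi_{mL}\le\frac{\chi_{mL}}{\eta}.$$

With (17), this proves Proposition 2. ∎

### C. Coding Scheme: Upper Bound in Theorem 1

To gain the factor $1/K$, we move the dependence of each anchor on old hints into a separate variable and send that variable early. Set

$$m=\left\lfloor\frac{W+2}{L}\right\rfloor-2,\qquad r=\min\left\{\left\lfloor\frac m2\right\rfloor,\left\lfloor\frac{K+1}{L}\right\rfloor-2\right\}.$$

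For large $W$ and $2L-1\le K\le W$, we have $r\ge0$ and $r+1\ge cK$.

**1) The auxiliary variable.** Parametrize zero-sum vectors $e$ by $|\mathcal S|-1$ of their entries. Let $\phi_\ell(e)$ list the monomials of degrees one and two in those entries. Since $\nu$ is quadratic in $\mu$,

$$\nu(y|\hat\mu+e,u)=\nu(y|\hat\mu,u)+\sum_\ell\phi_\ell(e)\,b_\ell(y|\hat\mu,u).$$

The coefficients $b_\ell$ are bounded uniformly over probability vectors $\hat\mu$. Each sums to zero over $y$, because the left side sums to one identically in $e$.

Lemma 2 gives $\nu(y|\hat\mu_k,u)\ge\eta^2\pi(y)$. Choose a constant $\kappa>0$ such that $\kappa\sum_\ell|b_\ell(y|\hat\mu,u)|\le\eta^2\pi(y)$ always holds. By (13), every sum of a subset of the terms of $e_k$ has norm at most $Ca^m$. For large $W$ we therefore have $|\phi_\ell|\le\kappa/2$ at every such sum.

Given the hints, let $v_k=(v_{k,\ell})_\ell$ consist of independent signs with means $\phi_\ell(e_k)/\kappa$. Then draw $y_k$ from the probability vector

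$$\nu(\cdot|\hat\mu_k,u_k)+\kappa\sum_\ell v_{k,\ell}\,b_\ell(\cdot|\hat\mu_k,u_k).$$

Averaging over $v_k$ returns $\nu(\cdot|\mu_k,u_k)$, so the joint law of hints and anchors is unchanged. The old hints now affect $y_k$ only through $v_k$, which gives

$$H(y_k|u_{\le k})=I(v_k;y_k|u_{\le k})+H(y_k|v_k,[u]_{k-m}^k).\tag{18}$$

Let $\mathcal E$ be the set of erased messages, so that $|\mathcal E|\le B$. Put

$$U_i=(u_j:j<i-m,\ j\notin\mathcal E),\qquad\delta_i=I(v_i;u_{\le i}|U_i).$$

Let $\bar e_i$ be $e_i$ with the terms $j\in\mathcal E$ removed. It is a function of $U_i$. Bounding $\delta_i$ by the expected divergence between the sign laws at $e_i$ and at $\bar e_i$, we obtain

$$\delta_i\le C\,\mathbb E\|e_i-\bar e_i\|_\pi^2\le C\sum_{j\in\mathcal E,\ j<i-m}\chi_{(i-1-j)L}.$$

By (13),

$$\sum_i\delta_i\le C\chi_{mL}.\tag{19}$$

**2) Encoder.** The hints are chosen as before. From an independent codebook of rate $I(v_k;u_{\le k},y_k)$, choose $\mathbf v_k$ jointly typical with $(\mathbf u_{\le k},\mathbf y_k)$. Replace the anchor part of message $k$ by three items:

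- a random bin index of $\mathbf v_{k+r}$, of rate $I(v_{k+r};y_{k+r}|u_{\le k+r})$;
- the index of $\mathbf y_k$ among the sequences jointly typical with $(\mathbf v_k,[\mathbf u]_{k-m}^k)$;
- an independent random hash of $(\mathbf v_k,\dots,\mathbf v_{k+r})$, of rate $x$.

This needs the anchors up to $\mathbf y_{k+r+1}$, which are available because $K\ge(r+2)L-1$. By (18), the three items have limiting rate $H(y_k|u_{\le k})+x$. Thus (17) applies.

**3) Decoder.** It suffices to recover $\mathbf y_k$ when messages $k-m,\dots,k$ are all received.

Consider $i\in[k-r,k+r]$. Since $2r\le m$, the decoder has the bin index of $\mathbf v_i$ and the hints in $U_i$. It lists the codewords of that bin that are jointly typical with those hints. The hints are independent of this codebook, and the bins are assigned independently of both. By Markov's inequality, with high probability the list has exponential size at most

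$$I(v_i;u_{\le i},y_i)-I(v_i;U_i)-I(v_i;y_i|u_{\le i})=\delta_i.$$

The list contains the true word with high probability.

The hashes in messages $k-r,\dots,k$ involve only $\mathbf v_{k-r},\dots,\mathbf v_{k+r}$, and every one of them involves $\mathbf v_k$. A tuple from the product of the lists whose $k$th entry is wrong passes all these hashes with probability $e^{-n(r+1)x}$. The decoder therefore finds $\mathbf v_k$, and then $\mathbf y_k$, provided that $(r+1)x>\sum_i\delta_i$.

By (17), (19) and (3),

$$\Delta\le\frac{C\chi_{mL}}{r+1}\le\frac{CI_{W+1}}{K}.$$

This completes the proof of Theorem 1. ∎

## VII. Binary Symmetric Sources: Proof of Theorem 2

In this section constants may depend on $p$, $K$ and $\gamma$. We construct two source trajectories that agree at time $W+1$, and show that they cannot merge that quickly unless $\epsilon$ is large.

### A. Two Trajectories with the Same Packets

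Apply Lemma 1. Put $k=W+1$, $\Phi=F_{-K-1}$ and $\Omega=([f]_1^k,\mathbf s_k)$. By Property 2 and (4),

$$I(F_0;\Omega|\Phi)\le\sum_{j=-K}^0I(f_j;[f]_{j+1}^k|F_{j-1})+o(n)\le\frac{n\iota}2+o(n),$$

where $\iota=2(K+1)(k+K)\epsilon$.

Let $(\mathbf s'_t)$ be a conditionally independent copy of the source given $(\Phi,\Omega)$, with packet histories $F'_t$. The two copies are exchangeable, and they share $[f]_1^k$ and $\mathbf s_k$.

For $t\ge0$, the innovation $\mathbf w_t=\mathbf s_t\oplus\mathbf s_{t-1}$ is independent of $\mathbf s_{<t}$, and $\mathbf s_{<t}$ determines $\Phi$. By data processing,

$$I(\mathbf w_t;\mathbf s_{<t},F'_0)\le I(\mathbf s_{\le t};F'_0|\Phi)\le I(\Omega;F'_0|\Phi)\le\frac{n\iota}2+o(n).$$

For $0\le t\le k$, put $t^-=\max\{0,t-1-K\}$. The pair $(\mathbf s_{<t},F'_0)$ determines $F'_{t^-}$, from which $\mathbf s'_0,\dots,\mathbf s'_{t^-}$ are decodable. The coordinates of $\mathbf w_t$ are independent, so for large $n$,

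$$\frac1n\sum_iI\big(w_{t,i};\mathbf s_{<t},[\mathbf s']_0^{t^-}\big)\le\iota.\tag{20}$$

### B. Persistence of Disagreement

Let $D_{t,i}$ be the indicator that $s_{u,i}\ne s'_{u,i}$ for all $0\le u\le t$. Set $D_{t,i}=D_{0,i}$ for $t<0$, and let $d_t=\frac1n\sum_i\mathbb ED_{t,i}$. Since $\mathbf s_k=\mathbf s'_k$, we have $d_k=0$.

We have $D_{0,i}=w_{0,i}\oplus(s_{-1,i}\oplus s'_{0,i})$. If the two summands were independent, its mean would be at least $p$. Pinsker's inequality and (20) thus give $d_0\ge p-\sqrt\iota$.

Choose $p'$ with $2p<2p'<\gamma^K(1-\gamma)$. For an indicator $D$, a Bernoulli($p$) variable $w$ and $\alpha>0$, the variational formula for divergence gives

$$\alpha\,\mathbb E[Dw]\le I(w;D)+\mathbb E[D]\log\big(1+p(e^\alpha-1)\big).$$

Taking $\alpha$ small yields $\mathbb E[Dw]\le p'\,\mathbb E[D]+C\,I(w;D)$.

A disagreement can end at time $t$ only if one of the copies flips. Hence

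$$D_{t-1,i}-D_{t,i}\le D_{t-1-K,i}\,(w_{t,i}+w'_{t,i}).$$

By (20) and exchangeability,

$$d_t\ge d_{t-1}-2p'd_{t-1-K}-C_1\iota\qquad(1\le t\le k),\tag{21}$$

for a constant $C_1$.

Put $\omega=1-\gamma-2p'\gamma^{-K}>0$. Suppose that $\sqrt\iota\le p/2$ and $C_1\iota\le\omega\gamma^kp/2$. We show by induction that $d_t\ge\gamma d_{t-1}$ for all $t\le k$. This is clear for $t\le0$. If it holds before time $t$, then $d_{t-1-K}\le\gamma^{-K}d_{t-1}$ and $d_{t-1}\ge\gamma^kp/2$. So (21) gives

$$d_t\ge(1-2p'\gamma^{-K}-\omega)\,d_{t-1}=\gamma d_{t-1}.$$

It follows that $d_k>0$, a contradiction. Therefore $\iota\ge c\gamma^k$, that is, $\epsilon\ge c\gamma^W/(W+1)$. ∎

*Proof of Corollary 2.* Here $a=\lambda^L$, so $L=\lfloor\log3/\log(1/\lambda)\rfloor+1$. Corollary 1 gives the upper bound.

If $K$ is below the stated lower bound, then $\lambda^{2K}(1-\lambda^2)>1-\lambda=2p$. Theorem 2 then applies with some $\gamma>\lambda^2$, so $K<K^*$. ∎

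## VIII. Conclusions

For finite irreducible aperiodic sources, fixed $B$ and large $W$, the excess rate with latency $2L-1\le K\le W$ is of order $I(s_0;s_{W+1})/K$. A constant latency already attains the exponent $\lambda^2$, and no subexponential latency improves it. For binary symmetric sources, the least latency attaining this exponent is of the order of the mixing time.

We have not determined the leading constant in Theorem 1, the exact exponent for latencies below $2L-1$, or the precise order when $K>W$ or when $B$ grows with $W$.

## Appendix: Proof of Lemma 1

Consider codes of width $n_0$ at a feasible rate $h+\epsilon_0$. For $T\ge K$, all frames up to time $T$ are decodable from $F_T$. Hence $H(F_T|f_{-1})\ge n_0(T+1-K)h-o(n_0)$, and

$$\sum_{t=0}^TI(f_t;F_{t-1})=\sum_{t=0}^TH(f_t)-H(F_T|f_{-1})\le n_0\big[(T+1)\epsilon_0+Kh\big]+o(n_0).\tag{22}$$

Letting $T$ grow shows that $\Delta\ge0$.

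Choose $\epsilon_0\in(\Delta,\epsilon)$ and $T=2M+N$. Take $N$ independent copies of the source and the code, and extend each source to all negative times. Move the time origin of copy $l$ to $M+l$, for $l=1,\dots,N$. Juxtapose the copies to form a system of width $n=Nn_0$.

Properties 1 and 2 are inherited from the code, since $N$ is fixed while $n_0\to\infty$. Mutual informations add over the copies. Thus each $I(f_t;F_{t-1})$ of the new system is a partial sum of (22), and is at most $n\epsilon$ when $N$ and $n_0$ are large.

Finally, $I(\mathbf s_k;F_{-1})-I(\mathbf s_{k+1};F_0)$ telescopes over $l$. It is therefore at most $n_0\log|\mathcal S|$, which is at most $n\epsilon$ for large $N$. ∎
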